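\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\TT}{\mathsf{TT}}
\newcommand{\TTS}{\mathsf{TT}(\Sigma)}
\newcommand{\U}{\mathsf{U}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\Ty}{\mathrm{Ty}}
\newcommand{\Tm}{\mathrm{Tm}\,}
\newcommand{\El}{\mathrm{El}}
\newcommand{\Id}{\mathsf{Id}}
\newcommand{\refl}{\mathsf{refl}}
\newcommand{\rec}{\mathsf{rec}}
\newcommand{\Sol}{\mathrm{Sol}}
\newcommand{\md}{{\bigcirc}}
\newcommand{\hW}{\widehat W}
\newcommand{\kw}[1]{\mathbf{#1}}
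\newcommand{\head}[1]{\medskip\noindent{\bf #1}}

\title{Decision Procedures without Axiom K:\\
Conservativity of Parametric First-order Conversion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Building decision procedures into conversion removes casts from dependently
typed proofs. The classical translations of such proofs back into the original
calculus assume uniqueness of identity proofs. We show that this assumption can
be avoided, even for parametric theories, whose carriers (lists of types, for
instance) need not be sets. Our base calculus is predicative intensional type
theory with non-cumulative universes, first-order parametric data types with
strong elimination, function extensionality, and any further axioms, univalence
being allowed. We add symbols for natural polymorphic first-order programs.
Every equation between them that the base calculus proves for sets becomes a
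conversion at all types, provided its proper subterms of parameter sort are
variables. We prove, using inaccessible cardinals, that this extension is
conservative. Conversion may also use satisfiable global hypotheses on
variables of closed sorts.
\end{abstract}

\section{Introduction}

A proof assistant based on dependent types knows two kinds of equalities. Those
that belong to {\em conversion} are used silently. The others must be proved,
and each use leaves a cast in the proof term. Commutativity of addition and
associativity of list concatenation are of the second kind, so that programs on
indexed data, and even the statements of their properties, fill up with casts.

Blanqui, Jouannaud and Strub proposed to let first-order decision procedures
take part in conversion \cite{BJS07,BJS08}. The first-order language of their
calculus CCIC is {\em parametric}: it has sorts such as $\kw{list}(\alpha)$.
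The procedures return certificates, so that they need not be trusted.
Consistency and decidability of type checking for calculi of this kind were
further developed under the name Coq Modulo Theory \cite{Str10,BJSW11,JS17}.

There remains a more basic question of safety. Is a theorem proved with the help
of the procedures a theorem of the original logic? A certificate justifies one
equation. To remove the new conversions from a whole proof, one must insert
casts, and then show that the different ways of inserting them agree.

The classical answer is Hofmann's conservativity theorem \cite{Hof95}, turned
into a syntactic translation by Oury \cite{Our05} and by Winterhalter, Sozeau
and Tabareau \cite{WST19}. It assumes function extensionality and uniqueness of
identity proofs, or axiom K. This axiom is refuted by univalence. Hedberg's
theorem \cite{Hed98} supplies it at $\kw{nat}$, but not at $\kw{list}(A)$ for
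an unknown $A$, and in any case the translations use it at all types.

Without K much less is known. Bocquet \cite{Boc20,Boc23} lists definitional
commutativity and associativity of addition among the extensions that ought to
be conservative over homotopy type theory, and reduces such questions to
acyclicity conditions, which he expects to follow from normalization. Uemura
\cite{Uem22} gives a method for normalization proofs of that kind. Conservativity
results without K exist for other extensions, such as two-level type theory
\cite{ACKS} and reversals in opaque cubical type theory \cite{CS26}. Equations
on polymorphic lists were added to conversion in \cite{AMB13}, with decidability
as the goal.

\head{Theoretical contribution.} We prove conservativity, without K, for
parametric first-order conversion (Theorem~\ref{t:main}). The base calculus is
predicative, has function extensionality, and may have any other axioms. All
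certified equations are built in at once, subject to one syntactic restriction,
which is empty when no symbol returns a bare parameter. They are available at
all types and in all positions, including the main argument of a strong
elimination. As in CCIC, the first-order symbols are new constants.
Conservativity means that no new type of the base calculus becomes inhabited.
With these two conventions, the case of $\kw{nat}$ answers Bocquet's question.

\head{Practical contribution.} A first-order solver treats its sorts as sets.
The theorem shows that its answers may nevertheless be used as conversions at
types that are not sets, such as lists of types in a univalent universe. The
solver may also use a satisfiable system of global hypotheses on variables of
closed sorts (Corollary~\ref{c:hyp}).

\head{Methodological contribution.} The proof needs no confluence,
normalization or decidability property of the extension. Since it covers all the
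equations at once, adding a procedure or combining two of them calls for no new
conservativity proof. This is what the incremental kernel of \cite{BJS08}
requires.

\section{Building in parametric theories}

\subsection{The base calculus}

\head{Data types.} We fix a finite list of {\em sort constructors} $D$. {\em
Sorts} are given by $\sigma::=\alpha\mid D(\sigma_1,\dots,\sigma_n)$. The
variables $\alpha$ are called {\em parameters}, and a sort without parameters
is {\em closed}. Each $D$ has finitely many {\em constructors}
\[
c:\sigma_1\times\dots\times\sigma_p\times D(\vec\alpha)^q\to D(\vec\alpha),
\]
where the $\sigma_l$ are built from $\vec\alpha$ and earlier sort constructors.
At least one constructor of $D$ has $q=0$. The last $q$ arguments are called
{\em recursive}. The list contains $\kw{unit}$, $\kw{bool}$, $\kw{nat}$ and
$\kw{list}$.

\head{Terms.} The calculus $\TT$ is intensional Martin-L\"of type theory with:
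\begin{itemize}
\item non-cumulative universes $\U_0:\U_1:\cdots$ \`a la Russell;
\item $\Pi$- and $\Sigma$-types with $\beta$ and $\eta$, and identity types
$\Id$ with $\mathsf J$ and its computation rule;
\item the types $D(\vec A)$, their constructors, and dependent recursors into
every universe, with their $\iota$-rules;
\item a countable list of {\em axioms}, that is, constants without computation
rules, whose closed types may mention earlier axioms. The list contains
function extensionality at all levels, and is otherwise arbitrary.
\end{itemize}
A compound type lives at the maximum level of its components, or at level $0$ if
it has none. Conversion is a typed congruence, written $\equiv$. We identify a
calculus with its initial category with families. A {\em set} is a type with a
proof that its identity types are propositions.

\head{Containers.} Each sort acts on functions in the usual way, and the
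constructors are natural. We use the container form of data types
\cite{AAG05}, which does not depend on K \cite{DAL25}. Let
$S_D=D(\vec{\kw{unit}})$, and let $P_{D,j}(s)$ be the finite set of positions of
the $j$-th parameter in $s:S_D$. Then $\TT$ proves, naturally in arbitrary types
$\vec A$,
\begin{equation}\label{e:cont}
D(\vec A)\;\simeq\;\textstyle\sum_{s:S_D}\prod_j\,(P_{D,j}(s)\to A_j).
\end{equation}
Containers are closed under products and composition, so a tuple of sorts has a
description of the same form. In particular, from $\vec a:\vec\sigma(\vec A)$
one constructs in $\TT$ sets $P_j:\U_0$, maps $h_j:P_j\to A_j$, a tuple
$\vec a_0:\vec\sigma(\vec P)$, and a proof of
\begin{equation}\label{e:gen}
\Id(\vec a,\ \vec\sigma(\vec h)(\vec a_0)).
\end{equation}

\subsection{Parametric signatures}

\begin{definition}[Signature]
A signature $\Sigma$ is a countable set of symbols
$f:\forall\vec\alpha.\,\sigma_1\times\dots\times\sigma_m\to\tau$. Each comes
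with a closed term
$f^\circ:\Pi(\vec\alpha:\U_0).\,\sigma_1\to\dots\to\sigma_m\to\tau$ of $\TT$
such that:
\begin{itemize}
\item[(N)] $\TT$ proves that $f^\circ$ is natural with respect to functions
between sets of $\U_0$;
\item[(E)] at closed sorts, $f^\circ$ applied to closed constructor terms is
provably equal to a closed constructor term.
\end{itemize}
\end{definition}

A first-order polymorphic program defined by structural recursion satisfies (N)
by induction and (E) by evaluation. {\em Algebraic terms} are built from sorted
variables, constructors and symbols, the last two being instantiated at
arbitrary sorts. We write $t^\circ$ for the result of replacing each $f$ by
$f^\circ$ in $t$.

\begin{definition}[Equations]
An equation $t=t'$ between algebraic terms in a context
$(\vec\alpha;\vec x:\vec\sigma)$ is {\em certified} if $\TT$ proves
$\Id(t^\circ,t'^\circ)$ for all sets $\vec\alpha:\U_0$ and all $\vec x$. It is
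{\em admissible} if every proper subterm of $t$ or $t'$ whose sort is a
parameter is a variable.
\end{definition}

\begin{example}
The equations of commutative semirings on $\kw{nat}$ are certified and
admissible. So are associativity of concatenation $@$, and
\begin{align*}
\kw{rev}(l\,@\,l')&=\kw{rev}(l')\,@\,\kw{rev}(l), &
\kw{len}(l\,@\,l')&=\kw{len}(l')+\kw{len}(l),\\
\kw{flat}(L\,@\,L')&=\kw{flat}(L)\,@\,\kw{flat}(L'), &
\kw{head}(d,\kw{cons}(x,l))&=x,
\end{align*}
where $L,L':\kw{list}(\kw{list}(\alpha))$ and $d$ is a default value. The
equation $\kw{head}(\kw{head}(d,l),l)=\kw{head}(d,l)$ is certified but not
admissible. Its instance at $\alpha:=\kw{nat}$ is admissible.
\end{example}

\subsection{Conversion}

\begin{definition}[The calculus $\TTS$]
We extend $\TT$ by the following rules, in which $\vec A$ are arbitrary types of
arbitrary levels in $\Gamma$:
\[
\frac{\Gamma\vdash\vec a:\vec\sigma(\vec A)}
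{\Gamma\vdash f[\vec A](\vec a):\tau(\vec A)}\ \textsc{[Symb]}
\qquad
\frac{\Gamma\vdash\vec a:\vec\sigma(\vec A)\qquad
t=t'\text{ certified and admissible}}
{\Gamma\vdash t[\vec A,\vec a]\equiv t'[\vec A,\vec a]}\ \textsc{[Ded]}
\]
For each symbol we also add an axiom \textsc{[Link]}, stating
$\Id(f[\vec\alpha](\vec x),f^\circ\vec\alpha\,\vec x)$ for all sets
$\vec\alpha:\U_0$ and all $\vec x$.
\end{definition}

An implementation would keep the instances of \textsc{[Ded]} recognized by its
procedures. The following result applies to every such fragment.

\begin{theorem}\label{t:main}
Let $\Gamma\vdash A:\U_i$ in $\TT$. If $A$ is inhabited in context $\Gamma$ in
$\TTS$, then it is inhabited in context $\Gamma$ in $\TT$.
\end{theorem}

\section{Conservativity}

We work in ZFC with Grothendieck's axiom of universes. By abstraction we may
take $\Gamma$ empty. We may assume that $\TT$ does not prove
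$\Id(\kw{true},\kw{false})$, since otherwise all its types are inhabited.
Enlarging $\Sigma$ only strengthens the theorem, so we assume that it contains
the {\em destructors} $D(\vec\alpha)\to D(\vec\alpha)$, which return a given
recursive argument of a given constructor, and their input on the other
constructors.

We build a model of $\TTS$ whose types are the spaces of terms of $\TT$, with
proofs of equality as paths (Sections~\ref{s:amb} and~\ref{s:pres}). The data
types are then replaced three times by equivalent ones. The first replacement
makes the equations strict (Section~\ref{s:strict}). The second makes the
constructors well-founded (Section~\ref{s:res}). The third lets a constructor
store elements of an arbitrarily large type, while $\kw{nat}$ stays small
(Section~\ref{s:univ}). The last two are what the $\iota$-rules need.

Several ideas are borrowed. Presheaves on the syntax are used for conservativity
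in \cite{ACKS}. Turning proofs of equality into paths is the idea of the Rezk
completion of a model \cite{BocR}. Our logical relation is a variant of
univalent parametricity \cite{TTS21}. Resolutions by free algebras go back to
Quillen \cite{Qui67}, and cell complexes are used to obtain strict computation
rules in \cite{LS20}.

\subsection{The ambient type theory}\label{s:amb}

Let $\bC$ be the countable category of contexts of $\TT$, and $y$ its Yoneda
embedding. Let $\cE$ be the topos of presheaves on $\bC\times\Delta$, with the
injective model structure: cofibrations are monomorphisms, and weak equivalences
are checked at each context. We call the objects of $\bC\times\Delta$ {\em
stages}. Fix an uncountable regular $\lambda$ such that the generating
cofibrations and trivial cofibrations have $\lambda$-presentable domains. We use
two known results.

\begin{itemize}
\item[(A1)] \cite{Shu19} $\cE$ is a model of homotopy type theory. Contexts are
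arbitrary objects and types are fibrations. $\Pi$ and $\Sigma$ are those of the
topos, and path induction computes strictly. For large enough inaccessibles
$\lambda<\kappa_{-1}<\kappa_0<\cdots$ there are univalent universes
$\cU_i:\cU_{i+1}$ classifying the fibrations with fibres smaller than
$\kappa_i$. A classifying map given over a subobject of the base extends to the
whole base.
\item[(A2)] (Equivalence extension \cite{KL21,Shu15}.) Let $j:Z\to Z'$ be monic,
$E$ a fibration over $Z'$, and $Y\to j^*E$ an equivalence of fibrations over
$Z$. Then $Y'=E\times_{j_*j^*E}j_*Y$ is a fibration over $Z'$, and $Y'\to E$ is
an equivalence extending the given one.
\end{itemize}

From now on ``type'' means a type of this ambient theory, unless we say
``$\TT$-type''. We write $=$ for paths and $\equiv$ for strict equality in
$\cE$, and leave the inclusions between the $\cU_i$ implicit. A contractible
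type is a trivial fibration, so its sections extend along monomorphisms.

Presheaves of sets on $\bC$ are the {\em discrete} objects of $\cE$. Maps
between them are fibrations, and their paths are strict equalities. We thus have
discrete types $\Ty_i$ of $\TT$-types of level $i$, and $\Tm A$ of terms of
$A:\Ty_i$. The rules of $\TT$ are operations on these types, and its conversions
hold strictly. By $\beta\eta$, $\mathrm{Tm}$ commutes with $\Pi$ and $\Sigma$.
Call a $\TT$-type {\em trivial} if it comes with a $\TT$-proof that it is
contractible.

We use the theory of modalities of \cite{RSS20}. A modality has a unit
$\eta:X\to\md X$. A type is {\em connected} if $\md X$ is contractible, and a
map is connected if its fibres are. Modal types are closed under $\Sigma$, path
types and arbitrary products. Connected types are closed under $\Sigma$.
Connected maps become equivalences under $\md$. For a map into a modal type the
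converse holds, and the map is then equivalent to the unit.

\begin{lemma}\label{l:mod}
There is a modality $\md$, acting on each $\cU_i$, such that:
\begin{itemize}
\item[(a)] $X$ is modal iff $X\to(\Tm K\to X)$ is an equivalence for every
trivial $K$. In particular $\Tm K$ is connected, and propositions are modal.
\item[(b)] If $X(a)$ is connected for all $a:\Tm A$, then so is
$\prod_aX(a)$.
\item[(c)] A map from $\Tm A$ to a modal type sends $\Id$-equal terms to equal
elements. An equivalence $A\to A'$ of $\TT$ induces an equivalence
$\md\Tm A\to\md\Tm A'$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\cK$ be the set of projections $y(\Gamma.K)\to y\Gamma$ with $K$ trivial.
In the $\infty$-topos presented by $\cE$ it generates a factorization system
\cite[5.5.5.7]{Lur09}, with left class $\cL$. Since $\cL$ is closed under
colimits, a map lies in $\cL$ if its pullbacks to representables do. Since $\cL$
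is generated by $\cK$, a cocontinuous functor between slices preserves $\cL$ if
it sends $\cK$ into $\cL$.

The set $\cK$ is stable under pullback to representables. By the first remark,
all pullbacks of maps of $\cK$ lie in $\cL$. By the second, $\cL$ is stable under
pullback. The factorization system is therefore a modality
\cite[Appendix~A]{RSS20}. It acts on $\cU_i$: over a representable the small
object argument stays below $\kappa_i$, and being equivalent to a type of
$\cU_i$ is a proposition, which can be checked on representables. Statement (a)
spells out orthogonality to $\cK$. Propositions satisfy it because $\Tm K$ has
an element.

For (b) we may assume that the base is $y\Gamma$. The product $p_*$ along
$p:y(\Gamma.A)\to y\Gamma$ is precomposition with the functor
$\Xi\mapsto\Xi.A$, hence cocontinuous. Take $y(\Theta.K)\to y\Theta$ in $\cK$,
over $\Gamma.A$. A map $y\Xi\to p_*y\Theta$ is a substitution
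$\theta:\Xi.A\to\Theta$, and the pullback of $p_*y(\Theta.K)$ along it is
$y(\Xi.\Pi_AK[\theta])$. The type $\Pi_AK[\theta]$ is trivial by function
extensionality. So $p_*$ sends $\cK$ into $\cL$, and preserves $\cL$.

For (c), the type $\sum_b\Tm\Id(a,b)$ is connected by (a), so a map from it to a
modal type is constant. This gives the first claim. Hence precomposition with a
$\TT$-equivalence is invertible on maps into modal types.
\end{proof}

We shall often use the following principle.
\begin{itemize}
\item[($\star$)] A map from a connected type $L$ to a modal type $Q$ is
constant. So, to construct an element of $Q$, we may assume given an element of
$L$. The result is equal to the one constructed from any element of $L$.
\end{itemize}

\subsection{Presentations}\label{s:pres}

\begin{definition}[Presentation]
A {\em presentation} of $X:\cU_i$ by $A:\Ty_i$ is a relation
$R:\Tm A\to X\to\cU_i$ such that $X$ is modal, $\sum_xR(a,x)$ is contractible
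for all $a$, and $\sum_aR(a,x)$ is connected for all $x$.
\end{definition}

By univalence, a presentation amounts to a connected map $f_R:\Tm A\to X$ into a
modal type. We use both descriptions. Define the type of {\em codes} of $X$ and
the type of {\em coded types} by
\[
C_i(X)=\md\!\!\sum_{A:\Ty_i}\ \sum_{f:\Tm A\to X}\!\!
(X\text{ modal})\times(f\text{ connected}),
\qquad W_i=\sum_{X:\cU_i}C_i(X).
\]
A coded type is modal, since being modal is a proposition.

\begin{lemma}\label{l:pi}
Let $R$ present $X$ by $A$, and let $R'_{a,x,r}$ present $Y(x)$ by $B(a)$ for
each $r:R(a,x)$. Then the following relations present $\sum_xY(x)$ by
$\Sigma_AB$, and $\prod_xY(x)$ by $\Pi_AB$:
\[
R_\Sigma((a,b),(x,z))=\sum_{r:R(a,x)}R'_{a,x,r}(b,z),\qquad
R_\Pi(h,k)=\prod_{a,x,r}R'_{a,x,r}(h\,a,k\,x).
\]
\end{lemma}

\begin{proof}
Each $Y(x)$ is modal by ($\star$), so both types are. Contractible types and
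connected types are closed under $\Sigma$, which settles $R_\Sigma$.

Fix $h$. Let $F_x=\sum_aR(a,x)$, and let $z_x:F_x\to Y(x)$ give the element
related to $h\,a$. Then $\sum_kR_\Pi(h,k)$ is the product over $x$ of the fibre
at $z_x$ of $Y(x)\to(F_x\to Y(x))$. This map is an equivalence, as $F_x$ is
connected. Now fix $k$, and let $(x_a,r_a)$ be the centre of $\sum_xR(a,x)$.
Then $\sum_hR_\Pi(h,k)\simeq\prod_a\sum_bR'_{a,x_a,r_a}(b,k\,x_a)$, which is
connected by Lemma~\ref{l:mod}(b).
\end{proof}

\begin{lemma}\label{l:univ}
The type $W_i$ is presented by $\U_i$, through
\[
R_\U(A,(X,c))=\textstyle\sum_{R\text{ presenting $X$ by $A$}}\
\eta(A,f_R)=c.
\]
\end{lemma}

\begin{proof}
For fixed $A$ the total space is the type of modal reflections of $\Tm A$, which
is contractible. For fixed $(X,c)$ it is a fibre of $\eta$, which is connected.

To show that $W_i$ is modal, let $K$ be trivial. The map
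$W_i\to(\Tm K\to W_i)$ has a retraction, since $\Tm K$ has an element $k_0$. It
remains to show that any family $k\mapsto(X_k,c_k)$ is equal to a constant one.
We first construct an element of the modal type $\prod_k(X_{k_0}\simeq X_k)$. By
Lemma~\ref{l:mod}(b) and ($\star$), we may assume each $X_k$ presented by a
$\TT$-type $B(k)$. The inclusion $B(k)\to\Sigma_KB$ is a $\TT$-equivalence, so
$X_k\simeq\md\Tm\Sigma_KB$ for all $k$, as required. By univalence the family
$X_k$ is constant. The codes then form a map from $\Tm K$ to the modal type
$C_i(X_{k_0})$, which is constant too.
\end{proof}

\begin{lemma}\label{l:id}
Let $R$ present $X$ by $A$, and let $r:R(a,x)$. For $r':R(b,x')$ there is a
connected map $\theta:\Tm\Id(a,b)\to(x=x')$. For $(b,x',r')\equiv(a,x,r)$ there
is a path $\theta(\refl)=\refl$.
\end{lemma}

\begin{proof}
For fixed $x'$, send $(b,r')$ to the coded type $\md\Tm\Id(a,b)$. This map from
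a connected type to $W_i$ is constant. We get modal types $Q(x')$ and connected
maps $\Tm\Id(a,b)\to Q(x')$. The induced map
$\sum_{b,x',r'}\Tm\Id(a,b)\to\sum_{x'}Q(x')$ is connected. Its domain is
equivalent to $\sum_b\Tm\Id(a,b)$, hence connected. Its codomain is thus
connected and modal, hence contractible. Transporting the image of $\refl$ gives
equivalences $(x=x')\simeq Q(x')$, and we compose with their inverses.
\end{proof}

For a set $A$ of $\TT$, let $\overline A$ be the discrete quotient of $\Tm A$ in
which two terms are identified when their identity type is inhabited.

\begin{lemma}\label{l:set}
The quotient map $\Tm A\to\overline A$ is a presentation. In the internal logic
of the topos $\cE$, the functor $A\mapsto\overline A$ on sets of $\TT$ preserves
finite limits, dependent sums and dependent products. It is full.
\end{lemma}

\begin{proof}
For trivial $K$, weakening from $\Gamma$ to $\Gamma.K$ is a bijection on terms
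up to provable equality. So $\overline A$ is modal, and we have a surjection
$\md\Tm A\to\overline A$. The unit is surjective as well, because propositions
are modal. By Lemma~\ref{l:id}, $(\eta a=\eta b)\simeq\md\Tm\Id(a,b)$. Given a
term of $\Id(a,b)$, this $\TT$-type is trivial, since $A$ is a set. Hence
$\md\Tm\Id(a,b)$ is a proposition, which holds when $a$ and $b$ are identified
in $\overline A$. Our surjection is thus an embedding, and so an equivalence.

The preservation properties follow from Lemmas~\ref{l:pi} and~\ref{l:id},
because reflections are unique and equivalences of discrete objects are
isomorphisms. Fullness is the surjectivity of
$\Tm(A\to B)\to\overline B{}^{\overline A}$.
\end{proof}

\subsection{A strict algebra}\label{s:strict}

When $A$ is not a set, we cannot quotient the terms of $\kw{list}(A)$. We shall
quotient only shapes and positions, and keep the labels in a space. Polymorphic
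programs then act by reindexing, which is strictly functorial. To concatenate
two lists we must also glue two labellings, in a strictly unique way. This is
the purpose of the next definition.

\head{Sheaves.} Write $[\phi]$ for the subterminal object defined by a strict
equation $\phi$ in $\overline{\kw{bool}}$, and put
$\bot=[\kw{true}\equiv\kw{false}]$.

\begin{definition}[Sheaf]
A family $Y$ over an object of $\cE$ is a {\em sheaf} if the maps
\begin{equation}\label{e:sheaf}
Y^\bot\to1,\qquad
Y\to Y^{[b\equiv\kw{true}]}\times Y^{[b\equiv\kw{false}]}
\quad(b:\overline{\kw{bool}})
\end{equation}
are isomorphisms.
\end{definition}

Sheaves are closed under limits, $\Sigma$ and arbitrary $\Pi$. For a sheaf $Y$
and sets $P,P'$ of $\TT$ we have $Y^{\overline\emptyset}\cong1$ and
$Y^{\overline{P+P'}}\cong Y^{\overline P}\times Y^{\overline{P'}}$.

If $Y$ is a coded type, the maps (\ref{e:sheaf}) are equivalences. Indeed, we may
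assume that $Y$ is presented by some $A$ and that $b$ comes from a term. By
Lemmas~\ref{l:pi} and~\ref{l:set}, the maps are then induced by the
corresponding maps of $\TT$, which are equivalences by case analysis and
function extensionality. In particular each $\overline A$ is a sheaf.

\begin{lemma}\label{l:sheafify}
Let $E\to Z$ be a fibration between objects smaller than $\kappa_{-1}$, for
which the maps (\ref{e:sheaf}) are equivalences. Then $E$ is equivalent over $Z$
to a fibration in $\cU_{-1}$ that is a sheaf.
\end{lemma}

\begin{proof}
We describe two weak equivalences out of $E$, over $Z$. The first replaces
$E(\Gamma)$ by $Z(\Gamma)$ at the contexts where $\bot$ holds. It is a weak
equivalence because the fibres of $E$ are contractible there.

For the second, let $J(b)=[b\equiv\kw{true}]\cup[b\equiv\kw{false}]$. The two
parts meet in $\bot$, so $E\to E^{J(b)}$ is an equivalence. For a finite
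$F\subseteq\overline{\kw{bool}}(\Gamma)$, let $J_F\subseteq y\Gamma$ be the
intersection of the $J(b)$, $b\in F$. Let $E_F(\Gamma)$ be the simplicial set
whose $n$-simplices are the pairs of $z\in Z(\Gamma)_n$ and a map
$J_F\times\Delta^n\to E$ over $z$. By iteration, $E(\Gamma)\to E_F(\Gamma)$ is a
weak equivalence. So is the map to the filtered colimit
$E^+(\Gamma)=\mathrm{colim}_F\,E_F(\Gamma)$. This is the usual plus
construction: a section of $E$ over $J(b)$ extends in $E^+$, and two elements
that agree over $J(b)$ become equal in $E^+$.

Apply the two operations alternately, $\lambda$ times, taking a fibrant
replacement over $Z$ after each operation and after each limit step below
$\lambda$. The colimit is weakly equivalent to $E$, and smaller than
$\kappa_{-1}$. As it is $\lambda$-filtered, it is a fibration, it has singleton
fibres where $\bot$ holds, and its sections over $J(b)$ extend uniquely. It is
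therefore a sheaf.
\end{proof}

\begin{lemma}\label{l:V}
There are a type $V_i:\cU_0$ and a coded sheaf $Y_v:\cU_{-1}$ over $v:V_i$ such
that the induced map $V_i\to W_i$ is an equivalence. Every sheaf in $\cU_{-1}$
with a code of level $i$, over any base, is a pullback of $Y$, the codes
agreeing up to a path.
\end{lemma}

\begin{proof}
By Lemma~\ref{l:univ}, $W_i\simeq Z$ where $Z=\md\Ty_i:\cU_{-1}$. Each coded
type is equivalent to a type of $\cU_{-1}$, as this is a proposition and holds
for $\md\Tm A$. By Lemma~\ref{l:sheafify}, the resulting family over $Z$ is
equivalent to a sheaf $E:Z\to\cU_{-1}$. Let $V_i$ be the subobject of
$\sum_{z:Z}\sum_{Y:\cU_{-1}}(Y\simeq E_z)$ on which $Y$ is a sheaf, and give $Y$
the code transported from $z$.

We claim that $V_i\to Z$ lifts against monomorphisms. Given a lifting problem,
extend $Y$ and its map to $E$ by (A2). The extension is built from sheaves by
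$\Pi$ and pullback, so it is a sheaf, and its fibres are small. Its classifying
map extends the given one by (A1). The proof that the map to $E$ is an
equivalence extends because its type is contractible. So $V_i\to Z$ is a trivial
fibration. The last claim follows from $W_i\simeq Z$ and the definition of
$V_i$.
\end{proof}

\head{Operations.} Let $\overline P_{D,j}$ be the family over $\overline{S_D}$
given by Lemma~\ref{l:set}, and put
\[
D^\flat(\vec Y)=\textstyle\sum_{s:\overline{S_D}}\prod_j\,
(\overline P_{D,j}(s)\to Y_j).
\]
This functor preserves types and sheaves. We define $\sigma^\flat$ for every sort
by composition. Given presentations $g_j:\Tm A_j\to Y_j$, equivalence
(\ref{e:cont}) and Lemmas~\ref{l:mod}(c), \ref{l:pi} and~\ref{l:set} give a
presentation $g_D:\Tm D(\vec A)\to D^\flat(\vec Y)$. By iteration we get
$g_\sigma:\Tm\sigma(\vec A)\to\sigma^\flat(\vec Y)$.

These maps are natural. If $h_j:A_j\to A'_j$ in $\TT$ and $k_j:Y_j\to Y'_j$
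satisfy $g'_jh_j=k_jg_j$, then
$g'_\sigma\circ\sigma(\vec h)=\sigma^\flat(\vec k)\circ g_\sigma$. For $D$ this
holds because both sides act on labellings by postcomposition, and the general
case follows by induction on $\sigma$.

\begin{lemma}\label{l:flat}
Each constructor or symbol $f:\vec\sigma\to\tau$ defines a strictly natural
transformation $f^\flat:\vec\sigma^\flat(\vec Y)\to\tau^\flat(\vec Y)$ on
sheaves, stable under change of base, with the following properties.
\begin{itemize}
\item[(a)] Let the sheaves $\vec Y$ be presented by $\vec A$. If $f$ is a
constructor, or if the $A_j$ are sets of $\U_0$, then
$g_\tau(f^\circ\vec a)=f^\flat(g_{\vec\sigma}\,\vec a)$.
\item[(b)] Every certified equation holds strictly, for all sheaves $\vec Y$.
\end{itemize}
\end{lemma}

\begin{proof}
We first argue in the topos $\cE$. Call {\em definable} the objects isomorphic
to $\overline P$ for some set $P:\U_0$. For such sets $\vec P$, the map
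$g_\sigma$ induces a natural isomorphism
$\overline{\sigma(\vec P)}\cong\sigma^\flat(\overline P_1,\dots,\overline P_n)$.
By (N) and fullness, $f^\circ$ therefore gives a natural transformation
$\vec\sigma^\flat\to\tau^\flat$ on the full subcategory of definable objects.

On sheaves, the product functor $\vec\sigma^\flat$ is isomorphic to
$\sum_s\prod_jY_j^{P_j(s)}$ with each $P_j(s)$ definable. This follows from the
formulas for products and composites of containers. Their dependent sums and
products are preserved by Lemma~\ref{l:set}, and their finite sums of positions
are handled by the sheaf condition. By the Yoneda lemma, a natural
transformation out of $\vec\sigma^\flat$ is the same as a family of elements of
$\tau^\flat(\vec P(s))$, whether on sheaves or on definable objects. So our
transformation has a unique extension $f^\flat$ to sheaves.

For (a), write $\vec a$ as in (\ref{e:gen}). Since $Y_j$ is modal, $g_jh_j$
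factors, up to a path, through some $k_j:\overline P_j\to Y_j$. We use in turn
the naturality of $f^\circ$ and of $g$, the definition of $f^\flat$ on definable
objects, and the naturality of $f^\flat$ and of $g$:
\[
g(f^\circ\vec a)=\tau^\flat(\vec k)\big(g(f^\circ\vec a_0)\big)
=\tau^\flat(\vec k)\big(f^\flat(g\,\vec a_0)\big)=f^\flat(g\,\vec a).
\]

For (b), take $Y_j=\overline P_j$. By (a) and induction on $t$, we have
$g(t^\circ\vec a)=t^\flat(g\,\vec a)$. Here paths are strict equalities and $g$
is surjective. The two sides of a certified equation thus agree on definable
objects. By uniqueness of extensions they agree on all sheaves.
\end{proof}

Let $V=\coprod_iV_i$. For $\vec v$ in $V$, we give the sheaf
$D^\flat(Y_{\vec v})$ a code by ($\star$): assume that the code of $v_j$ is
$\eta(A_j,g_j)$, and take $\eta(D(\vec A),g_D)$. Lemma~\ref{l:V} yields an
operation $D:V^n\to V$ with $Y_{D(\vec v)}\cong D^\flat(Y_{\vec v})$, such that
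\begin{equation}\label{e:code}
\text{if each $v_j$ has code $\eta(A_j,g_j)$, then $D(\vec v)$ has code
$\eta(D(\vec A),g_D)$.}
\end{equation}
Given an object on which the sort constructors act, an {\em algebra} over it is
a family with operations for the constructors and symbols, strictly satisfying
all certified equations. By Lemma~\ref{l:flat}, $Y$ is an algebra over $V$.

\subsection{Making the constructors well-founded}\label{s:res}

The algebra $Y$ is not suitable for recursion. Even in a consistent context, a
term of $\kw{nat}$ may be provably greater than every numeral, and then
$\overline{\kw{nat}}$ has an infinite chain of predecessors. We replace $Y$ by
an algebra that is free at each stage, and measure its elements by their values
on ordinary trees.

\head{The standard algebra.} A {\em concrete sort} $\rho$ is a sort in which
nonempty sets stand for the parameters. Let $|\rho|$ be the corresponding
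nonempty set of finite trees. By (E) and consistency, each symbol acts on trees
with labels in $\mathbb N$. By (N) this action commutes with all relabellings
$\mathbb N\to\mathbb N$, since only finitely many labels matter in each
instance.

The action extends to arbitrary nonempty sets of labels: write the arguments as
relabellings of trees over $\mathbb N$, apply the symbol, and relabel the
result. Two choices give the same value, because both factor through an
enumeration of a countable set containing their ranges and a fixed section of
that enumeration. The extension is natural, and by (N) it agrees at closed sorts
with evaluation in $\TT$. Certified equations hold for labels in $\mathbb N$ by
consistency, and hence for all labels by naturality. So $|\cdot|$ is an algebra
in sets.

\begin{definition}[Weight]
A {\em weight} on an object of $\cE$ is a function from its elements, at all
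stages, to a well-ordered set, that does not increase under restriction.
\end{definition}

\begin{lemma}\label{l:res}
There are a trivial fibration $V'\to V$ preserving the sort constructors, an
algebra $Y'$ over $V'$, and a homomorphism $\pi:Y'\to Y\times_VV'$ that is a
trivial fibration. The objects $V'$ and $Y'$ are smaller than $\kappa_0$. The
constructors of $Y'$ are injective, and $Y'$ has a weight for which the
recursive arguments of $c(\vec x)$ are lighter than $c(\vec x)$.
\end{lemma}

\begin{proof}
{\em Sorts.} We build a chain of maps $V^\xi\to V$, $\xi<\lambda$, preserving
the sort constructors. At each stage $k$, the set $V^\xi(k)$ consists of the
sorts over some set of {\em atoms}. There are no atoms in $V^0$. Given $V^\xi$,
factor $V^\xi\to V$ as a monomorphism $V^\xi\to Z$ followed by a trivial
fibration. Adjoin the elements of $Z(k)\setminus V^\xi(k)$ as new atoms of {\em
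rank} $\xi$, with restrictions computed in $Z$. Take colimits at limit steps,
and let $V'$ be the colimit of the chain. A lifting problem for a generating
cofibration factors through some $V^\xi$ and is solved in the next $Z$. So
$V'\to V$ is a trivial fibration. We give an element of $V'$ the level of its
image.

{\em Terms.} Repeat the construction with target $Y\times_VV'$. Now $Y^\xi(k)$
is the free algebra on a set of sorted {\em generators}: it consists of the
algebraic terms whose parameters are atoms and whose variables are generators,
modulo certified equations. Generators adjoined at step $\xi$ have rank
$\lambda+\xi$. We obtain $Y'$ and $\pi$. The constructors are injective because
$\TT$ proves that they are.

{\em Weight.} Call atoms and generators {\em letters}. By construction, a
restriction of a letter is either a letter of the same rank, or an expression in
letters of smaller ranks. For a term $t$, let $\mu(t)$ be the multiset of the
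ranks of the distinct letters occurring in $t$, including those in its sort
annotations. Finite multisets of ordinals are well-ordered by comparing
multiplicities from the largest rank down.

A restriction either renames the letters of $t$ injectively, preserving ranks,
or turns $t$ into a term with smaller $\mu$. To see this, consider the largest
rank at which it is not an injective renaming. The multiplicity drops at that
rank and is unchanged above it.

For $x\in Y'(k)$, let $\mu(x)$ be the least $\mu(t)$ over the terms $t$
representing $x$. Evaluate $x$ in the standard algebra, sending each atom to a
fixed singleton and each generator to a fixed element of the resulting concrete
sort. Let $\nu(x)$ be the size of the tree obtained. The weight of $x$ is
$(\mu(x),\nu(x))$, ordered lexicographically. If a restriction does not decrease
$\mu(x)$, it renames a minimal representative, and so preserves both components.
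If $x'$ is a recursive argument of $x=c(\vec x)$, then $\mu(x')\le\mu(x)$, since
$x'$ is obtained from $x$ by a destructor, and $\nu(x')<\nu(x)$.
\end{proof}

\subsection{Embedding the algebra in the universes}\label{s:univ}

The $\iota$-rule for lists must recover $x$ strictly from $\kw{cons}(x,l)$, but
the type of $x$ may be too large to embed in $Y'$. We cannot simply make $Y'$
larger, since the free terms $\kw{len}(l)$ would then make $\kw{nat}$ large.
Instead we store $x$ in a second, contractible algebra.

For $Z$ in $\cE$, the forgetful functor from $\cE/Z$ to families of sets indexed
by the elements of $Z$ has a right adjoint:
\[
(\nabla H)(z)=\textstyle\prod_{\varphi:k'\to k}H(z\cdot\varphi)
\qquad(z\in Z(k)).
\]
It commutes with change of base, preserves products and monomorphisms, and has
a monic unit. It preserves the property of having fibres smaller than
$\kappa_i$. If all the $H(z)$ are nonempty, then $\nabla H\to Z$ is a trivial
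fibration, because a partial choice function extends to a total one.

\begin{lemma}\label{l:hat}
There are trivial fibrations $\hW_i\to W_i$, with $\hW_i:\cU_{i+1}$, carrying
the following structure. Write $\El(u)$ for the type underlying $u$.
\begin{itemize}
\item[(a)] The sort constructors act on $\hW=\coprod_i\hW_i$, and a map
$v:\hW\to V'$ preserves them and the levels.
\item[(b)] There is an algebra $B$ over $\hW$ whose constructors are injective
with disjoint images, and a homomorphism $B_u\to Y'_{v(u)}$ that is a trivial
fibration.
\item[(c)] There are equivalences $\varepsilon:\El(u)\to B_u$ and
$\delta:B_u\to\El(u)$ with $\delta\varepsilon\equiv\mathrm{id}$. For
$u\equiv D(\vec u)$ we also have $\varepsilon\delta\equiv\mathrm{id}$.
\item[(d)] The composite equivalence
$\ell_u:\El(u)\to B_u\to Y'_{v(u)}\to Y_{v(u)}$ carries the code of $u$ to that
of $v(u)$.
\end{itemize}
\end{lemma}

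\begin{proof}
Let $Q_i$ be the type of tuples consisting of $(X,c):W_i$, an element $v$ of
$V'$ of level $i$, an equivalence $e:X\to Y'_v$, and a path from the transport
of $c$ along $\pi e$ to the code of $v$. By Lemmas~\ref{l:V} and~\ref{l:res} and
univalence, $Q_i\to W_i$ is a trivial fibration.

Consider the presheaf whose elements $u$ at stage $k$ consist of $q\in Q_i(k)$
and, for each $\varphi:k'\to k$, of
\begin{itemize}
\item a concrete sort $\rho_\varphi$, built from sets of set-theoretic rank
below $\kappa_i$, and
\item a function $\iota_\varphi$ from the fibre of $X$ over $q\cdot\varphi$ to
$|\rho_\varphi|$.
\end{itemize}
Put $H(u)=|\rho_{\mathrm{id}}|$ and $B=Y'_v\times\nabla H$. The $\iota_\varphi$
define a map $\iota:X\to\nabla H$. Put $\varepsilon=(e,\iota)$, and let $\hW_i$
be the largest subobject over which $\varepsilon$ is monic.

The map $\hW_i\to Q_i$ lifts against any inclusion $Z\subseteq Z'$. Indeed, for
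each element of $Z'\setminus Z$, choose a nonempty set as its concrete sort, and
an injection of the fibre of $X$ into it. So this map is a trivial fibration.
Over $\hW_i$ the map $\varepsilon$ is a trivial cofibration and $\El$ is a
fibration, which gives the retraction $\delta$.

It remains to define $D(\vec u)$. Its component in $V'$ is $D(\vec v)$, and its
concrete sorts are the $D(\vec\rho_\varphi)$. Its underlying type is
$Y'_{D(\vec v)}\times\nabla|D(\vec\rho_{\mathrm{id}})|$. The maps $e$ and
$\iota$ are the two projections, and the code is transported back along
$\pi e$. Then $\varepsilon$ is the identity. The family $B$ is a product of two
algebras, since $\nabla$ preserves products. Constructors are injective on both
factors, and have disjoint images in the second.
\end{proof}

\subsection{The model and its logical relation}

Computation rules will be obtained first up to paths, and then made strict by
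the following lemma.

\begin{lemma}[Rectification]\label{l:rect}
Let $Z$ have a weight. Let $c:Z_c\to Z$ be finitely many monomorphisms with
disjoint images, and let $d_{c,1},\dots,d_{c,q_c}:Z_c\to Z$ be maps with
$d_{c,j}(x)$ lighter than $c(x)$. Let $P$ be a type over $Z$, with terms
$m_c(x):\prod_jP(d_{c,j}x)\to P(c\,x)$. Suppose that a section $s$ of $P$ has
paths
\[
\beta_c(x):\ s(c\,x)=m_c(x)\big((s(d_{c,j}x))_j\big).
\]
Then some section of $P$ satisfies these equations strictly.
\end{lemma}

\begin{proof}
The type $P'(z)=\sum_{p:P(z)}(s(z)=p)$ is contractible. The $m_c$ lift to
operations $m'_c$ on $P'$: apply $m_c$ to the points and to the paths, and
compose with $\beta_c$. The projection $P'\to P$ commutes strictly with these
operations, so it suffices to treat $P'$.

The elements of weight less than $w$ form a subobject $Z_{<w}$, and likewise for
$Z_{\le w}$. Suppose that a section is defined on $Z_{<w}$ and satisfies the
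equations there. On the subobject of the elements $c(x)$ of weight at most $w$,
define it by the required equation. This is unambiguous, since $c$ and $x$ are
determined. It is natural, and it agrees with the given section on the
intersection. Extend from the union of these two subobjects to $Z_{\le w}$,
using that $P'$ is a trivial fibration. Transfinite induction on $w$ concludes.
\end{proof}

We now define two categories with families. In $\cM$, a context is an object
$Z$ of $\cE$, a type of level $i$ is a map $u:Z\to\hW_i$, and a term is a section
of $\El(u)$.

The second, $\cG$, relates the syntax to $\cM$. A context consists of
$\Gamma\in\bC$, an object $Z$, and a map $Z'\to y\Gamma\times Z$. A type
consists of a $\TT$-type $A$, a type $u$ of $\cM$, and a section of $R_\U(A,u)$
over $Z'$, where $u$ is projected to $W_i$. This section provides a presentation
$R$. A term consists of a term $a$ of $A$, a term $x$ of $u$, and a section of
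$R(a,x)$ over $Z'$. Context extension adds $a$, $x$ and $r:R(a,x)$ to $Z'$.

We interpret the rules of $\TT$ in both, so that the projections from $\cG$ to
the syntax and to $\cM$ preserve them. Each operation is defined once, in the
ambient context formed by its premises. All its instances are obtained by
substitution, which ensures stability under substitution. Given the arguments of
a rule in $\cM$, a {\em lift} consists of arguments in $\TT$ and proofs that
they are related to the given ones. By Lemmas~\ref{l:pi} and~\ref{l:univ}, the
type of lifts is connected.

\head{Universes, products and sums.} Fix sections of $\hW_i\to W_i$. To give a
type of $\cM$ it then suffices to give a coded type. We interpret $\U_i$ by
$\hW_i$, with the presentation and code coming from Lemma~\ref{l:univ}. In both
models, the terms of $\U_i$ are exactly the types of level $i$.

We interpret $\Pi$ and $\Sigma$ by the ambient ones. A lift provides a
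presentation by Lemma~\ref{l:pi}, and hence a code. By ($\star$) we get a code
independent of the lift, together with the path required by $R_\U$. Abstraction,
application, pairs and projections are the ambient ones, on terms and on the
relations $R_\Pi,R_\Sigma$. So $\beta$ and $\eta$ hold strictly.

\head{Identity types.} In $\cM$ we use ambient paths and path induction. The
relation between $p:\Tm\Id(a,b)$ and $p':x=x'$ is $\theta(p)=p'$, with $\theta$
from Lemma~\ref{l:id}. This lemma also relates the two reflexivity proofs. The
code is given by ($\star$).

For $\mathsf J$ in $\cG$, fix $(a,x,r)$ and let $L$ be the type of all
$(b,x',r',p,p')$ with $\theta(p)=p'$. It is equivalent to $\sum_b\Tm\Id(a,b)$,
hence connected, and reflexivity gives it a point $z_0$. We must relate the two
eliminators at each $z:L$, with a prescribed proof at $z_0$. Being related is
equivalent to a path between two elements of the $\cM$-motive at $(x',p')$. As
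these pairs form a contractible type, we can transport both elements to the
modal type at $(x,\refl)$. We get two maps from $L$ to a modal type, and a path
between their values at $z_0$ extends to a path between the maps. This solves
the problem up to a path at $z_0$. Lemma~\ref{l:rect}, with the single
monomorphism given by $z_0$ and a constant weight, makes the computation rule
strict.

\head{Data types.} In $\cM$ we use $D(\vec u)$ from Lemma~\ref{l:hat}. A
constructor or symbol $f$ is interpreted by
\begin{equation}\label{e:symb}
f^\cM(\vec x)=\delta\big(f^B(\varepsilon\vec x)\big).
\end{equation}
The constructors are then injective with disjoint images, and commute strictly
with $\ell$. The weight of $Y'$ induces a weight on $\El(D(\vec u))$, for which
recursive arguments are lighter.

In $\cG$ we treat the sort constructors in the order of their declaration. Let
$R_j$ present $\El(u_j)$ by $A_j$, and put $g_j=\ell\circ f_{R_j}$. Define
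\[
R_D(a,x)=(g_D\,a=\ell\,x)\times\Omega,
\]
where $\Omega$ is a contractible type specified below. This is a presentation,
and the path between codes follows from (\ref{e:code}) and
Lemma~\ref{l:hat}(d). By induction on a sort $\sigma$, being related at
$\sigma$ is equivalent to $g_\sigma a=\ell x$. So, by Lemma~\ref{l:flat}(a),
related arguments $\vec a,\vec x$ of a constructor give a path
$g_D(c\,\vec a)=\ell(c^\cM\vec x)$.

The factor $\Omega$ makes the constructors injective on proofs of relatedness as
well. Let $I_c$ be the type of related arguments of $c$, with the
$\Omega$-components of the recursive arguments left out. For each element $z$ of
the ambient context, let $H(z)$ be the set of finite trees made of a blank leaf
and of $q$-ary nodes labelled by a constructor $c$ with $q$ recursive arguments
and an element of $I_c(z)$. Put $\Omega=\nabla H$. The unit of $\nabla$ gives
injections $I_c\times\Omega^q\to\Omega$ with disjoint images. These supply the
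second component of the proof that $c\,\vec a$ and $c^\cM\vec x$ are related. On
$\sum_{a,x}R_D(a,x)$ the constructors are now injective with disjoint images,
and we have a weight, that of $x$.

\head{Recursors.} Fix parameters $\vec u$, a coded motive $P$ and methods $m_c$
in $\cM$. Let $\Sol$ be the modal type of pairs $(s,\beta)$, where $s$ is a
section of $P$ and
\[
\beta_c(\vec x):\ s(c\,\vec x)=m_c(\vec x,s\vec x).
\]
Here $s$ is applied to the recursive arguments only. Given a lift, let $\rec$ be
the corresponding recursor of $\TT$. Say that $(s,\beta)$ {\em matches} the lift
if there are
\begin{itemize}
\item proofs that $\rec\,a$ and $s\,x$ are related, for all related $a,x$, and
\item for all related $\vec a,\vec x$, a path from the transport along
$\beta_c(\vec x)$ of the proof at $(c\,\vec a,c\,\vec x)$ to the proof supplied
by the relatedness of the methods.
\end{itemize}

{\em Every lift is matched by a solution.} Lemma~\ref{l:pi} gives $s$ related to
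$\rec$. For related $\vec a,\vec x$, both $s(c\,\vec x)$ and
$m_c(\vec x,s\vec x)$ are related to $\rec(c\,\vec a)$, by the $\iota$-rule of
$\TT$. The type of elements related to a given term is contractible. So there is
a path between these two elements that carries one proof to the other. By
($\star$), it is equal to a path $\beta_c(\vec x)$ depending on $\vec x$ only.

{\em $\Sol$ is contractible.} It is inhabited, for every coded motive, by the
previous paragraph and ($\star$). Given two solutions $(s,\beta)$ and
$(s',\beta')$, apply this to the coded motive $s\,x=s'x$, with methods
$\vec p\mapsto\beta_c\cdot\mathrm{ap}_{m_c}(\vec p)\cdot\beta_c'^{-1}$. By
function extensionality, a solution for this motive is a path
$(s,\beta)=(s',\beta')$.

Lemma~\ref{l:rect} now gives a strict solution $\rec^\cM$, which interprets the
recursor in $\cM$. As $\Sol$ is contractible, $(\rec^\cM,\refl)$ matches every
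lift. This says precisely that the family ``$\rec\,a$ and $\rec^\cM x$ are
related'', over $\sum_{a,x}R_D(a,x)$, has a section satisfying the
$\iota$-rules up to paths. A second application of Lemma~\ref{l:rect} gives the
recursor of $\cG$.

\head{Axioms.} We take them in order. The type of an axiom $a$ has already been
interpreted in $\cG$, with some presentation $R$. The centre of $\sum_xR(a,x)$
interprets $a$ in $\cM$ and in $\cG$.

\subsection{Proof of Theorem~\ref{t:main}}

We check that $\cM$ is a model of $\TTS$, with symbols interpreted by
(\ref{e:symb}). Let $t$ be a side of an admissible equation. Each proper subterm
$t_1$ is a variable or has a sort of the form $D(\vec\sigma)$. By
Lemma~\ref{l:hat}(c) and induction,
$\varepsilon(t_1^\cM\vec x)\equiv t_1^B(\varepsilon\vec x)$. Hence
$t^\cM\vec x\equiv\delta(t^B(\varepsilon\vec x))$. Since $B$ is an algebra,
\textsc{[Ded]} holds.

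The conclusion of \textsc{[Link]} is a modal type. By ($\star$) we may lift its
arguments to sets $\vec A:\U_0$ and terms $\vec a$. The interpretation of
$f^\circ$ at $\vec x$ is related to $f^\circ\vec a$, by the interpretation in
$\cG$. So is $f^\cM\vec x$, by Lemma~\ref{l:flat}(a) and the path
$\varepsilon\delta=\mathrm{id}$. The two are therefore equal.

Finally, let $A$ be a closed $\TT$-type inhabited in $\TTS$. By initiality, its
interpretation in $\cG$ consists of $A$ itself, its interpretation $u$ in $\cM$,
and a presentation $R$. The inhabitant gives a global element $x$ of $\El(u)$.
The connected type $\sum_aR(a,x)$ maps to the image of the discrete presheaf
$\Tm A$ in $1$. This image is a proposition, so it has a global element by
($\star$). Evaluating at the empty context shows that $A$ has a closed term in
$\TT$. \qed

\section{Using $\TTS$}

\head{Indexed data.} Define heterogeneous tuples by strong elimination on
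$\kw{list}(\U_0)$:
\[
\kw{tuple}(\kw{nil})\equiv\kw{unit},\qquad
\kw{tuple}(\kw{cons}(X,l))\equiv X\times\kw{tuple}(l).
\]
The usual recursive programs give
\[
\kw{tapp}:\kw{tuple}(l)\to\kw{tuple}(l')\to\kw{tuple}(l\,@\,l'),\qquad
\kw{trev}:\kw{tuple}(l)\to\kw{tuple}(\kw{rev}\,l).
\]
In $\TT$, the equations
\[
\kw{trev}(\kw{trev}\,x)=x,\qquad
\kw{trev}(\kw{tapp}\,x\,x')=\kw{tapp}\,(\kw{trev}\,x')\,(\kw{trev}\,x)
\]
cannot be stated without casts. Under univalence $\kw{list}(\U_0)$ is not a set,
so the choice of the casts matters, and their compatibility must be proved as
well. In $\TTS$ both equations are well-typed as they stand. By
Theorem~\ref{t:main}, any statement of $\TT$ proved with their help is a theorem
of $\TT$. This includes certificates: one obtained with the help of procedures
already built in is as good as one obtained in $\TT$.

\head{Hypotheses.} Let $\vec x$ be variables of closed sorts, and $\phi$ a
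finite set of algebraic equations in $\vec x$, without parameters. Call $\phi$
{\em satisfiable} if $\TT$ proves $\phi^\circ[\vec w]$ for some closed
constructor terms $\vec w$. Let $\TT(\Sigma,\phi)$ be $\TTS$ with $\vec x$ as
constants, and with \textsc{[Ded]} extended to the admissible equations whose
certificates assume $\phi^\circ$. These equations may have further parameters
and variables, which are instantiated freely.

\begin{corollary}\label{c:hyp}
Let $\phi$ be satisfiable, and let $A$ be a type of $\TT$ in context $\vec x$.
If $A$ is inhabited in $\TT(\Sigma,\phi)$, then $\TT$ proves
$\Pi\vec x.\,\phi^\circ\to A$.
\end{corollary}

\begin{proof}
We use L\"owenheim's formula from Boolean unification. Closed sorts have
decidable equality, so we can add to $\Sigma$ symbols $\vec h$ with
\[
h_j^\circ(\vec x)=\text{if }\phi^\circ\text{ then }x_j\text{ else }w_j.
\]
By case analysis, $\TT$ proves $\phi^\circ[\vec h^\circ(\vec x)]$. Substituting
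$\vec h(\vec x)$ for $\vec x$ therefore turns an admissible equation proved from
$\phi^\circ$ into a certified admissible equation. It turns the given derivation
into an inhabitant of $A[\vec h(\vec x)]$ in $\TTS$. From $\phi^\circ$ and
\textsc{[Link]} we get $\Id(\vec h(\vec x),\vec x)$. Transport along it and
apply Theorem~\ref{t:main}.
\end{proof}

\head{Two limits.} Function extensionality cannot simply be dropped. Using only
\textsc{[Symb]} and \textsc{[Ded]}, one proves that there is a function $p$ with
$\Pi y.\,\Id(p\,0\,y,y)$ and $\Id(p,\lambda xy.\,p\,y\,x)$. In the calculus
without axioms, normalization \cite{Coq19} would give
$p\,x\,y\equiv p\,y\,x$. The normal form of $p\,x\,y$ would then contain neither
variable, which contradicts the first property.

Nor can certificates use arbitrary assumptions from the context. From
$e:\Id_A(x,x')$ one would obtain
$\kw{cons}(x,\kw{nil})\equiv\kw{cons}(x',\kw{nil})$, and hence $x\equiv x'$.
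This is equality reflection at $A$, which implies K.

\section{Conclusion}

Certified admissible equations of parametric first-order theories can be built
into conversion without changing the theorems of a predicative type theory with
function extensionality. It is enough to certify them for sets. The coherence
needed to use them at other types, and below strong eliminations, follows once
and for all from Theorem~\ref{t:main}.

Several questions remain. We have not treated impredicativity, cumulativity or
indexed inductive families with definitional computation rules, so the theorem
does not cover the whole of the Calculus of Inductive Constructions. We do not
know whether admissibility is necessary, and the proof gives no bound on the
size of the translated proof. Finally, our hypotheses are global and algebraic.
Allowing arbitrary local hypotheses at $\kw{nat}$ leads to equality reflection
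at that type. This brings back the infinite chains removed in
Section~\ref{s:res}, and we leave its conservativity without K open.

\end{document}
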